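# A Sharp Block-Size Tradeoff for Output Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Output kernel learning estimates the relations among $T$ tasks in the form of a positive semidefinite matrix. Jawanpuria, Lapin, Hein and Schiele showed that with an entrywise $p$-norm regularizer the semidefinite constraint can be dropped whenever the conjugate exponent $q$ is an even integer. We show that for every other $p\in(1,2]$ it cannot even be replaced by many smaller semidefinite constraints. We consider all relaxations of the cone by $N$ blocks of size $b$, with any number of auxiliary variables. The gap of a relaxation is the largest factor by which it changes the support function in the dual problem. For odd $q$ and polynomial $N\ge T^2$, the smallest possible gap is $\min\{T^{1/(2q^2)},T/b\}$, up to a factor $O(\log^2T)$. For every $q$ that is not an even integer, a bounded gap requires $b=\Omega(T/\log^2T)$, and blocks of size up to $T^{1/p}$ improve on dropping the constraint by at most $O(\log^2T)$. Polynomial gaps also occur in the optimal value of classification problems with the hinge loss.

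## 1 Introduction

In kernel methods for multi-task learning, the sharing between $T$ tasks is controlled by a positive semidefinite (p.s.d.) $T\times T$ matrix, the output kernel. Learning this matrix from data [2, 3] usually costs one eigendecomposition per iteration. Jawanpuria et al. [1] removed this cost for the regularizers $\sum_{r,s}|\Theta_{rs}|^p$ with $p=2,\frac43,\frac65,\dots$. For these values the unconstrained maximizer in the dual problem is an odd entrywise power of a Gram matrix, and hence is p.s.d. For other exponents it need not be p.s.d. [4].

This leaves open whether the constraint has to be expensive for the remaining $p$. A standard remedy is to replace the p.s.d. cone by linear or second-order cone constraints [5], or by constraints on small principal submatrices [6]. Since no constraint is needed at $p=2$ and $p=\frac43$, one might expect a cheap one to suffice at $p=\frac32$.

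Two lines of earlier work bear on this question. The first concerns the size of relaxations. Fawzi [7], building on Klartag and Regev [8], used hypercontractivity to show that small linear programs cannot approximate the p.s.d. cone. Song and Parrilo [9] extended this to products of small p.s.d. cones. Strong lower bounds are also known for semidefinite formulations of combinatorial problems [10, 11]. The bounds of [7, 9] measure the error on matrices of unit trace, in the worst direction or in a Gaussian direction. In output kernel learning only p.s.d. directions occur and the normalization is entrywise. As [1] shows, the error can then vanish although the cone is not approximated at all.

The second line is the Hardy–Littlewood majorant problem. By Lemma 1 below, the loss from dropping the constraint is a matrix version of the majorant constant. Applied to circulant matrices, the counterexamples of Green and Ruzsa [12] and Mockenhaupt and Schlag [13] show that this loss is at least a small power of $T$ when $q=p/(p-1)$ is not even. They do not address what happens when some constraints are kept.

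We determine the tradeoff between block size and accuracy. If $q$ is an odd integer, the best relaxation with polynomially many blocks of size $b$ has gap
$$\min\{T^{1/(2q^2)},\ T/b\}$$
up to a factor $O(\log^2T)$. For $p=\frac32$, dropping the constraint loses a factor of order $T^{1/18}$. Polynomially many blocks of size $T^{17/18}/\log^2T$, however they are designed, improve this by at most a constant.

There are four parts to the result: (a) a sampling theorem, which shows that every relaxation contains a large class of indefinite random matrices; (b) a proof that, for every $p\in(1,2]$, blocks of size up to $T^{1/p}$ are essentially no better than no constraint; (c) a construction from quadratic characters which gives a polynomial gap for every non-even $q$, and matches an upper bound for every odd $q$; (d) a transfer of this gap to the optimal value of the learning problem. For non-integer $q$ we determine the exponent of the loss from dropping the constraint only within a factor smaller than two.

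Section 2 defines the relaxations. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 treats the optimal value.

## 2 The Relaxed Output Kernel Learning Formulation

We write $S^T$ for the symmetric $T\times T$ matrices and $S^T_+$ for the p.s.d. ones. The entrywise $p$-norm is $\|\cdot\|_p$ and the spectral norm is $\|\cdot\|$. Throughout, $T\ge3$, $p\in(1,2]$ and
$$q=\frac p{p-1}=2k+2\theta,\qquad k\in\{1,2,\dots\},\quad \theta\in[0,1),\qquad \delta=2\min\{\theta,1-\theta\}.$$
Thus $\delta$ is the distance from $q$ to the even integers. The symbol $\lesssim$ hides an absolute constant.

Let $(x_i,y_i,t_i)_{i=1}^n$ be inputs, labels and task indices, let $K$ be a kernel on the inputs, and let $L_i=L(y_i,\cdot)$ be a convex loss. The problem studied in [1] is
$$\min_{\Theta\in S^T_+,\ F}\ C\sum_{i=1}^nL_i\big(F(x_i,t_i)\big)+\tfrac12\|F\|_\Theta^2+\lambda\|\Theta\|_p^p,\tag{1}$$
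where $\|\cdot\|_\Theta$ is the norm of the reproducing kernel Hilbert space with kernel $K(x,x')\Theta_{rs}$. By [1, Lemma 3], its dual function is
$$\psi(\alpha)-\sup_{\Theta\in S^T_+}\Big(\tfrac12\langle\Theta,G(\alpha)\rangle-\lambda\|\Theta\|_p^p\Big),\tag{2}$$
where
$$\psi(\alpha)=-C\sum_iL_i^*(-\alpha_i/C),\qquad G(\alpha)_{rs}=\sum_{i:t_i=r}\ \sum_{j:t_j=s}\alpha_i\alpha_jK(x_i,x_j).$$
The matrix $G(\alpha)$ is always p.s.d.

An **$(N,b)$-relaxation** is a cone $\mathcal C\supseteq S^T_+$ of the form
$$\mathcal C=\{\Theta\in S^T:\ \exists\,w\in\mathbb R^d\ \text{ with }\ \Lambda_m(\Theta,w)\succeq0,\ \ m=1,\dots,N\},$$
where the $\Lambda_m$ are linear maps into $S^b$ and $d$ is arbitrary. The cone may depend on $p$ and $T$, but not on the data. We assume $N\ge1$ and $1\le b\le T$, and we put $\ell=\log(NT)>1$.

Linear programs have $b=1$, and second-order cone programs can be written with $b=2$. Smaller blocks can be padded with zeros, and linear equations can be eliminated. Taking all $\Lambda_m=0$ gives $\mathcal C=S^T$, which is the relaxation used in [1].

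Define
$$h_{\mathcal C}(\rho)=\sup\{\langle\Theta,\rho\rangle:\ \Theta\in\mathcal C,\ \|\Theta\|_p\le1\},\qquad h_+=h_{S^T_+}.$$
Replacing $S^T_+$ by $\mathcal C$ in (2) and optimizing over the scale of $\Theta$ gives the relaxed dual value
$$D(\mathcal C)=\sup_\alpha\ \psi(\alpha)-\tau\,h_{\mathcal C}(G(\alpha))^q,\qquad \tau=2^{-q}q^{-1}(\lambda p)^{1-q}.\tag{3}$$
So the relaxation matters only through the values of $h_{\mathcal C}$ on p.s.d. matrices. We set
$$\operatorname{gap}(\mathcal C)=\sup_{\rho\in S^T_+\setminus\{0\}}\frac{h_{\mathcal C}(\rho)}{h_+(\rho)},\qquad \kappa(T)=\operatorname{gap}(S^T).$$
Every relaxation has gap between $1$ and $\kappa(T)$. In this notation, [1, Theorem 4] says that $\kappa(T)=1$ for even $q$.

**Lemma 1.** *For $A\in S^T$ we have $h_+(A)=\min\{\|B\|_q:B\succeq A\}$. Consequently*
$$\kappa(T)=\max\{\|A\|_q/\|B\|_q:\ 0\preceq A\preceq B,\ B\ne0\}.$$

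**Proof.** The minimax theorem gives
$$h_+(A)=\max_{\|\Theta\|_p\le1}\ \inf_{Y\succeq0}\langle\Theta,A+Y\rangle=\inf_{Y\succeq0}\|A+Y\|_q,$$
and the infimum is attained by coercivity. The second claim follows from $h_{S^T}(A)=\|A\|_q$ and compactness. $\square$

## 3 Lower Bounds for Relaxations Avoiding Large Blocks

To bound the gap from below we need matrices which are far from p.s.d. but belong to $\mathcal C$. We obtain them by sampling.

Let $\mu$ be a probability distribution on a set $\Omega$ with $|\Omega|\le T^2$. Draw $\xi_1,\dots,\xi_T$ from $\mu$ and uniform signs $y_1,\dots,y_T$, all independently. For a symmetric $Z\in\mathbb R^{\Omega\times\Omega}$ define $Z^\sharp\in S^T$ by
$$Z^\sharp_{rs}=y_ry_sZ_{\xi_r\xi_s},$$
and let $Z^\circ$ be $Z^\sharp$ with its diagonal set to zero. The map $Z\mapsto Z^\sharp$ preserves the semidefinite order. We measure $Z$ by $\zeta(Z)=\zeta_0+\sqrt b\,\zeta_1+b\,\zeta_2$, where
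$$\zeta_0=\max_{i,j}|Z_{ij}|,\qquad \zeta_1=\max_i\Big(\sum_j\mu_jZ_{ij}^2\Big)^{1/2},\qquad \zeta_2=\big\|(\sqrt{\mu_i\mu_j}\,Z_{ij})_{i,j}\big\|.$$

Quantities of these three kinds appear in estimates for random $b\times b$ principal submatrices [14]. We show that they also control arbitrary blocks with auxiliary variables. The first step uses hypercontractivity as in [7, 8, 9]. Below, $\varepsilon$ is uniform on $\{\pm1\}^T$ and $R=NT^4$.

**Lemma 2.** *Let $a:\{\pm1\}^T\to S^b_+$ satisfy $\mathbb E\,a(\varepsilon)\preceq I$ and $a(\varepsilon)\preceq RI$ for all $\varepsilon$. Put $M_{rs}=\mathbb E[\varepsilon_r\varepsilon_sa(\varepsilon)]$ for $r\ne s$ and $M_{rr}=0$. Let $\mathbf M$ be the block matrix $(M_{rs})_{r,s}$. Then*
$$\|M_{rs}\|\le1,\qquad \max_r\Big\|\sum_sM_{rs}^2\Big\|\lesssim b\ell,\qquad \Big\|\sum_{r,s}M_{rs}^2\Big\|\lesssim b\ell^2,\qquad \|\mathbf M\|\lesssim b\ell .$$

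**Proof.** The Bonami–Beckner inequality [15] states that, for $\phi:\{\pm1\}^T\to\mathbb R$ and $\eta\in[0,1]$,
$$\sum_{U\subseteq\{1,\dots,T\}}\eta^{|U|}\hat\phi(U)^2\le\big(\mathbb E|\phi|^{1+\eta}\big)^{2/(1+\eta)}.$$
If $\mathbb E|\phi|\le1$ and $|\phi|\le R$, the right side is at most $R^{2\eta}$. Taking $\eta=1/\log R$ and using $\log R\le4\ell$ gives
$$\sum_{|U|=j}\hat\phi(U)^2\le e^2(4\ell)^j.\tag{4}$$

For unit vectors $u,v\in\mathbb R^b$ let $\phi=u^\top av$. Then $|\phi|\le\frac12(u^\top au+v^\top av)$, so $\mathbb E|\phi|\le1$ and $|\phi|\le R$. For $r\ne s$ we have $u^\top M_{rs}v=\hat\phi(\{r,s\})$, which gives the first bound.

Apply (4) to $\varepsilon_r\phi$ with $j=1$, and to $\phi$ with $j=2$. This gives
$$\sum_s(u^\top M_{rs}v)^2\lesssim\ell,\qquad \sum_{r,s}(u^\top M_{rs}v)^2\lesssim\ell^2.$$
Summing over $u$ in an orthonormal basis gives the second and third bounds. Finally, $\|\mathbf M\|^2\le\operatorname{tr}\sum_{r,s}M_{rs}^2\lesssim b^2\ell^2$. $\square$

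The next lemma uses two standard inequalities.

*Decoupling* [16, Theorem 1]. Let $X_r$ be independent random variables, let $(X'_r)$ be an independent copy of the sequence, and let the functions $f_{rs}$ take values in a Banach space. There is an absolute constant $C_0\ge1$ such that, for all $t>0$,
$$\Pr\Big(\Big\|\sum_{r\ne s}f_{rs}(X_r,X_s)\Big\|>t\Big)\le C_0\Pr\Big(C_0\Big\|\sum_{r\ne s}f_{rs}(X_r,X_s')\Big\|>t\Big).$$

*Matrix Bernstein inequality* [17, Theorem 1.6]. Let $Y_s$ be independent centered $d_1\times d_2$ matrices with $\|Y_s\|\le L_0$. Suppose that both variances $\|\sum_s\mathbb EY_s^\top Y_s\|$ and $\|\sum_s\mathbb EY_sY_s^\top\|$ are at most $\sigma^2$. Then, with probability at least $1-(d_1+d_2)e^{-u}$,
$$\Big\|\sum_sY_s\Big\|\le2(\sigma\sqrt u+L_0u).$$

**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that, for $M_{rs}$ as in Lemma 2 and every symmetric $Z$,*
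$$\Pr\Big(\Big\|\sum_{r,s}Z^\circ_{rs}M_{rs}\Big\|>C_1\ell^2\zeta(Z)\Big)\le\frac1{NT^5}.$$

**Proof.** Let $(\xi',y')$ be an independent copy of $(\xi,y)$. The decoupled sum is
$$X=\sum_ry_rF_r(\xi_r),\qquad F_r(i)=\sum_sy_s'Z_{i\xi_s'}M_{rs}.$$
We apply the Bernstein inequality in three steps, always with $u=\log(6C_0NT^9)\lesssim\ell$.

First fix $r$ and $i$. By Lemma 2, the summands of $F_r(i)$ have norm at most $\zeta_0$, and their variance is at most $\zeta_1^2\|\sum_sM_{rs}^2\|\lesssim\zeta_1^2b\ell$. A union bound over at most $T^3$ pairs gives
$$\max_{r,i}\|F_r(i)\|\lesssim\ell\,(\zeta_0+\sqrt b\,\zeta_1),\tag{5}$$
except with probability $2T^4e^{-u}$.

Second, stack the blocks $\sqrt{\mu_i}F_r(i)$ into one $(|\Omega|Tb)\times b$ matrix $W$. Let $z(j)=(\sqrt{\mu_i}Z_{ij})_{i\in\Omega}$ be a column vector, and let $\mathbf M_s$ be the $s$-th block column of $\mathbf M$. Then
$$W=\sum_sy_s'\,z(\xi_s')\otimes\mathbf M_s .$$
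Each summand has norm at most $\zeta_1\|\mathbf M_s\|\lesssim\zeta_1\sqrt{b\ell}$. The two variances are
$$\mathbb E\|z(\xi_1')\|_2^2\ \Big\|\sum_{r,s}M_{rs}^2\Big\|\lesssim\zeta_1^2b\ell^2$$
and
$$\big\|\mathbb E[z(\xi_1')z(\xi_1')^\top]\otimes\mathbf M\mathbf M^\top\big\|=\zeta_2^2\|\mathbf M\|^2\lesssim\zeta_2^2b^2\ell^2.$$
Here we used that $\mathbb E[zz^\top]$ is the square of the matrix defining $\zeta_2$. Therefore
$$\|W\|\lesssim\ell^{3/2}(\sqrt b\,\zeta_1+b\,\zeta_2),\tag{6}$$
except with probability $2T^4e^{-u}$.

Third, condition on values of $(\xi',y')$ satisfying (5) and (6). The summands of $X$ are then independent centered symmetric matrices. Their norms are bounded by (5), and their variance is $\|W^\top W\|$. Hence
$$\|X\|\lesssim\sqrt\ell\,\|W\|+\ell\max_{r,i}\|F_r(i)\|\lesssim\ell^2\zeta(Z),$$
except with probability $2be^{-u}$.

The total failure probability is at most $6T^4e^{-u}=1/(C_0NT^5)$. Decoupling completes the proof. $\square$

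We can now prove the sampling theorem. The proof averages feasible points against a signed weight, in the spirit of the pseudo-densities of [10]. Put $c_0=1/C_1$.

**Theorem 4.** *Let $\mathcal C$ be an $(N,b)$-relaxation. If $\ell^2\zeta(Z)\le c_0$, then $I+Z^\circ\in\mathcal C$ with probability at least $1-T^{-5}$.*

**Proof.** Every $\varepsilon\varepsilon^\top$ lies in $\mathcal C$. Choose $w(\varepsilon)$ such that
$$a_m(\varepsilon):=\Lambda_m(\varepsilon\varepsilon^\top,w(\varepsilon))\succeq0\quad\text{for all }m.$$
Let $\bar a_m=\mathbb E\,a_m(\varepsilon)$ and $\tilde a_m=\bar a_m^{-1/2}a_m\bar a_m^{-1/2}$, using the pseudoinverse. The range of $\bar a_m$ contains that of every $a_m(\varepsilon)$. So $a_m=\bar a_m^{1/2}\tilde a_m\bar a_m^{1/2}$ and $\mathbb E\,\tilde a_m\preceq I$.

Let $\mathcal G$ be the set of $\varepsilon$ with $\operatorname{tr}\tilde a_m(\varepsilon)\le R$ for all $m$. By Markov's inequality,
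$$\Pr(\varepsilon\notin\mathcal G)\le Nb/R\le T^{-3}.$$
Each function $\mathbf 1_{\mathcal G}\tilde a_m$ satisfies the hypotheses of Lemma 2. Call its coefficients $M^m_{rs}$; they do not depend on the sample. By Lemma 3 and a union bound, with probability at least $1-T^{-5}$,
$$\Big\|\sum_{r,s}Z^\circ_{rs}M^m_{rs}\Big\|\le1\quad\text{for all }m.$$

Fix such a sample. With expectations over $\varepsilon$ only, define
$$f(\varepsilon)=\tfrac12+\tfrac12\mathbf 1_{\mathcal G}(\varepsilon)\,\varepsilon^\top Z^\circ\varepsilon,\qquad \Theta'=\mathbb E[f(\varepsilon)\varepsilon\varepsilon^\top],\qquad w'=\mathbb E[f(\varepsilon)w(\varepsilon)].$$
By linearity,
$$\Lambda_m(\Theta',w')=\tfrac12\,\bar a_m^{1/2}\Big(I+\sum_{r,s}Z^\circ_{rs}M^m_{rs}\Big)\bar a_m^{1/2}\succeq0,$$
so $\Theta'\in\mathcal C$.

Since $Z^\circ$ has zero diagonal, $\mathbb E[(\varepsilon^\top Z^\circ\varepsilon)\varepsilon\varepsilon^\top]=2Z^\circ$. Thus $\Theta'=\frac12I+Z^\circ-E$, where
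$$E=\tfrac12\mathbb E\big[\mathbf 1_{\varepsilon\notin\mathcal G}\,(\varepsilon^\top Z^\circ\varepsilon)\,\varepsilon\varepsilon^\top\big],\qquad \|E\|\le\tfrac12\,T^{-3}\cdot T^2\zeta_0\cdot T\le\tfrac12 .$$
Hence $I+Z^\circ=\Theta'+(\frac12I+E)$ is the sum of an element of $\mathcal C$ and a p.s.d. matrix. It lies in $\mathcal C$, because $\mathcal C$ is a convex cone containing $S^T_+$. $\square$

For a constant negative $Z$, the theorem shows that $\mathcal C$ contains a matrix with unit diagonal and an eigenvalue $1-\Omega(T/(b\ell^2))$. Up to logarithmic factors, this is the worst-case bound of [9]. The freedom to choose $Z$ lets us adapt the matrix to the $p$-norm.

**Small blocks are no better than no constraint.** The next theorem holds for every $p\in(1,2]$ and does not require the value of $\kappa(T)$.

**Theorem 5.** *Every $(N,b)$-relaxation satisfies*
$$\operatorname{gap}(\mathcal C)\ \ge\ \frac{c_0}{54\,\ell^2}\,\min\Big\{1,\frac{T^{1/p}}b\Big\}\,\kappa(T).$$

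**Proof.** By Lemma 1 there are $0\preceq A\preceq B$ with $\|A\|_q=1$ and $\|B\|_q=1/\kappa(T)$. We first even out the rows of $A$ by a change of density. On $\Omega=\{1,\dots,T\}$ put
$$\mu_i=\frac12\Big(\frac1T+\sum_j|A_{ij}|^q\Big),\qquad \hat A_{ij}=\frac{A_{ij}}{(\mu_i\mu_j)^{1/q}},\qquad \hat B_{ij}=\frac{B_{ij}}{(\mu_i\mu_j)^{1/q}}.$$
Then $0\preceq\hat A\preceq\hat B$ and $\sum_j\mu_j|\hat A_{ij}|^q\le2$ for all $i$. Since $\mu_j\ge1/(2T)$, we also have $|\hat A_{ij}|^q\le4T$.

Let $S_{ij}=T^{-1/p}\operatorname{sign}(\hat A_{ij})|\hat A_{ij}|^{q-1}$, so that $|S_{ij}|^p=|\hat A_{ij}|^q/T$. For this matrix,
$$\zeta_0\le4,\qquad \zeta_1^2\le4^{2-p}\cdot\frac2T\le\frac8T,\qquad \zeta_2\le\max_i\sum_j\mu_j|S_{ij}|\le\Big(\frac2T\Big)^{1/p}.$$
The bound on $\zeta_2$ uses that $(\sqrt{\mu_i\mu_j}S_{ij})$ is similar to $(S_{ij}\mu_j)$, followed by Jensen's inequality. Hence $\zeta(S)\le9\max\{1,bT^{-1/p}\}$. Put
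$$\eta=\frac{c_0}{9\ell^2}\min\{1,T^{1/p}/b\}\le1,\qquad \Theta=I+\eta S^\circ.$$
By Theorem 4, $\Theta\in\mathcal C$ with probability at least $1-T^{-5}$.

Let $U=\sum_{r\ne s}|\hat A_{\xi_r\xi_s}|^q$. We have $0\preceq\hat A^\sharp\preceq\hat B^\sharp$. Whenever $\Theta\in\mathcal C$, Lemma 1 therefore gives
$$\eta T^{-1/p}U\le\langle\Theta,\hat A^\sharp\rangle\le\operatorname{gap}(\mathcal C)\,\|\Theta\|_p\,\|\hat B^\sharp\|_q.\tag{7}$$
Since $\mathbb EU=T(T-1)$ and $U\le4T^3$, we have $\mathbb E[U\mathbf 1_{\Theta\in\mathcal C}]\ge T^2/2$. Moreover,
$$\mathbb E\|\Theta\|_p^p\le2T,\qquad \mathbb E\|\hat B^\sharp\|_q^q\le T^2\|B\|_q^q+T\sum_i\frac{B_{ii}^q}{\mu_i}\le\frac{3T^2}{\kappa(T)^q}.$$
Integrating (7) over the event $\Theta\in\mathcal C$ and applying Hölder's inequality yields
$$\tfrac12\eta\,T^{2-1/p}\le3\operatorname{gap}(\mathcal C)\,T^{1/p+2/q}/\kappa(T).$$
The two powers of $T$ are equal, so $\operatorname{gap}(\mathcal C)\ge\eta\,\kappa(T)/6$. $\square$

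**A kernel from quadratic characters.** To reach larger blocks we need a pair $A\preceq B$ for which the signs of the large entries of $A$ form a matrix with small $\zeta_2$.

Let $P$ be a power of $5$. Let $\chi$ be the quadratic character of the field $\mathbb F_P$, with $\chi(0)=0$; note that $\chi(-1)=1$. Let $\Omega$ be the set of polynomials over $\mathbb F_P$ of degree at most $2k$, with the uniform distribution. For $u,v\in\Omega$ define
$$B_{uv}=\frac1P\#\{x\in\mathbb F_P:u(x)=v(x)\},\qquad H_{uv}=P^{-3/2}\sum_{x\in\mathbb F_P}\chi\big(u(x)-v(x)\big),$$
and let $A=(B+H)/2$. The matrix $B$ is the Gram matrix of DeVore's incoherent vectors [18].

The character sum is large when $u-v$ is a multiple of a square. Let $\mathcal F$ be the set of the $P^k$ monic polynomials of degree $k$, and put
$$S_{uv}=\begin{cases}\chi(c)&\text{if }u-v=cf^2\text{ with }c\ne0,\ f\in\mathcal F,\\0&\text{otherwise.}\end{cases}$$
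The pair $(c,f)$ is determined by $u-v$, so $S$ is well defined and symmetric.

**Lemma 6.** *If $P$ is large enough in terms of $k$, then:*

1. *$0\preceq A\preceq B$, $A_{uu}=\frac12$, $B_{uu}=1$, and $0\le B_{uv}\le2k/P$ for $u\ne v$;*
2. *$S_{uv}A_{uv}\ge|S_{uv}|/(4\sqrt P)$ for all $u,v$;*
3. *$\zeta(S)\le3P^{-k-1/2}\max\{b,P^{k+1}\}$.*

**Proof.** The Paley matrix $Q=(\chi(c-c'))_{c,c'\in\mathbb F_P}$ is symmetric and satisfies $Q^2=PI-\mathbf 1\mathbf 1^\top$ [19]. So $\|Q\|=\sqrt P$, and both matrices
$$(B\pm H)_{uv}=\frac1P\sum_x\big(I\pm P^{-1/2}Q\big)_{u(x),v(x)}$$
are p.s.d. This gives $0\preceq A\preceq B$. The diagonal values follow from the definitions, and a nonzero element of $\Omega$ has at most $2k$ roots.

If $u-v=cf^2$, then $\chi(u(x)-v(x))=\chi(c)$ except at the at most $k$ roots of $f$. Hence
$$2S_{uv}A_{uv}\ge(P-k)P^{-3/2}-k/P\ge\tfrac12P^{-1/2}$$
for large $P$. This is the second claim.

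For $S$ we have $\zeta_0=1$ and $\zeta_1^2=(P-1)P^k/P^{2k+1}\le P^{-k}$. Moreover, $S$ is a sum of $P^k$ matrices, one for each $f\in\mathcal F$. The matrix for $f$ is block diagonal, with a copy of $Q$ on each coset of the line $\mathbb F_Pf^2$. Thus $\zeta_2=\|S\|/|\Omega|\le P^{-k-1/2}$. Each of the three terms of $\zeta(S)$ is therefore at most $P^{-k-1/2}\max\{b,P^{k+1}\}$. $\square$

The next theorem allows the tasks to be reweighted, which is needed in Section 5. For $\beta\in\mathbb R^T$ write $D_\beta=\operatorname{diag}(\beta)$ and $\bar\beta=\frac1T\sum_r\beta_r$.

**Theorem 7.** *Suppose that $q$ is not an even integer, that $T$ is large enough in terms of $q$, and that $\log N\le T^{\delta/10}$. Put*
$$\Gamma=\min\Big\{\frac15\,T^{\delta/(2q^2)},\ \frac{c_0T}{3b\ell^2}\Big\}.$$
*Then every $(N,b)$-relaxation has $\operatorname{gap}(\mathcal C)\ge\Gamma/(32q)$. More precisely, there is a $P$, depending only on $q$ and $T$, such that with probability at least $\frac13$ the p.s.d. matrix $\rho=A^\sharp$ satisfies*
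$$h_{\mathcal C}(D_\beta\rho D_\beta)\ge\frac{\Gamma}{32q}\,\bar\beta^2\,h_+(\rho)\qquad\text{for all }\beta\in[0,\infty)^T.\tag{8}$$

**Proof.** Let $\bar q=\min\{q,2k+1\}$. Then $\bar q\ge2k+\delta$ and $\bar q-2k-\theta=\delta/2$. Let $P$ be the power of $5$ with $T\le P^{\bar q}<5^{\bar q}T$. For large $T$ we have $T\le|\Omega|\le T^2$.

Put $\Gamma_0=(T/P^k)^{1/q}P^{-1/2}$, so that $\Gamma_0^q=TP^{-2k-\theta}$. The choice of $P$, together with $P\ge T^{1/q}$, gives
$$\Gamma\le\tfrac15P^{\delta/(2q)}\le\Gamma_0\le P^{\delta/(2q)}.$$
Define
$$z=\Gamma P^{k+1/2}/T,\qquad \Theta=I+zS^\circ.$$
The preceding inequalities imply
$$z^p\le P^k/T,\qquad zP^{k-1/2}=\Gamma P^{2k}/T\le5^qP^{-3\delta/4}.\tag{9}$$

*Feasibility.* By Lemma 6,
$$\ell^2\zeta(zS)\le3\Gamma\ell^2\max\{b,P^{k+1}\}/T.$$
If the maximum is $b$, this is at most $c_0$ by the definition of $\Gamma$. Otherwise we use
$$\frac{k+1}{\bar q}\le\frac{k+1}{2k+\delta}\le\frac2{2+\delta}\le1-\frac\delta3 .$$
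For large $T$ we have $\Gamma\le T^{\delta/8}$ and $\ell^2\le4T^{\delta/5}$. The bound is then $O_q(T^{\delta(1/8+1/5-1/3)})$, which tends to zero. In both cases Theorem 4 gives $\Theta\in\mathcal C$ with probability at least $1-T^{-5}$.

*Norms.* By (9) and Lemma 6,
$$\mathbb E\|\Theta\|_p^p\le T+T^2z^pP^{-k}\le2T,\qquad \mathbb E\|B^\sharp\|_q^q\le T+T^2\Big(\frac1{|\Omega|}+\Big(\frac{2k}P\Big)^q\Big)\le2q^qT.$$
With probability at least $\frac12$, neither quantity exceeds four times its bound. In that case Lemma 1 gives
$$\|\Theta\|_p\,h_+(\rho)\le\|\Theta\|_p\|B^\sharp\|_q\le8qT.\tag{10}$$

Since $T\le|\Omega|$, the probability that some polynomial is drawn at least $j$ times is at most $|\Omega|\binom Tj|\Omega|^{-j}\le T/j!$. For $j=\lceil\log T\rceil$ this tends to zero. So with probability at least $\frac13$ we have $\Theta\in\mathcal C$, inequality (10) holds, and no polynomial is drawn more than $\log T$ times. Fix such a sample.

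*Value.* Let $\beta\ge0$. By Lemma 6,
$$\langle\Theta,D_\beta\rho D_\beta\rangle\ge\frac12\|\beta\|_2^2+\frac z{4\sqrt P}\sum_{r\ne s}\beta_r\beta_s|S_{\xi_r\xi_s}|.\tag{11}$$
For each $f\in\mathcal F$, the line $\mathbb F_Pf^2$ has $P^{2k}$ cosets in $\Omega$. The Cauchy–Schwarz inequality gives
$$\sum_{r,s}\beta_r\beta_s\,\mathbf 1[\xi_r-\xi_s\in\mathbb F_Pf^2]\ge P^{-2k}(T\bar\beta)^2 .$$
The pairs with $\xi_r=\xi_s$ contribute at most $\|\beta\|_2^2\log T$ to the left side. Removing them and summing over $f$, we get
$$\sum_{r\ne s}\beta_r\beta_s|S_{\xi_r\xi_s}|\ge P^{-k}(T\bar\beta)^2-P^k\|\beta\|_2^2\log T.$$
By (9), $zP^{k-1/2}\log T\le2$ for large $T$. So the first term of (11) absorbs the negative term, and
$$\langle\Theta,D_\beta\rho D_\beta\rangle\ge\tfrac14zP^{-k-1/2}T^2\bar\beta^2=\tfrac14\Gamma T\bar\beta^2.$$
Dividing by $\|\Theta\|_p$ and using (10) proves (8). Taking $\beta=\mathbf 1$ bounds the gap, since $\rho\ne0$. $\square$

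## 4 Optimal Relaxations

Two simple relaxations match the lower bounds for odd $q$. One drops the constraint. The other splits the tasks into groups and checks each pair of groups. The bound for the first adapts the interpolation argument of [12, Proposition 5], which goes back to Mockenhaupt, from trigonometric polynomials to matrices.

**Theorem 8.** *We have $\kappa(T)\le T^{\delta(2-\delta)/(2q^2)}$. For every $b$ there is a $(T^2,b)$-relaxation with gap at most $\min\{\kappa(T),4T/b\}$.*

**Proof.** Let $0\preceq A\preceq B$, and discard the indices with $B_{rr}=0$. Put
$$\tilde A_{rs}=\frac{A_{rs}}{\sqrt{B_{rr}B_{ss}}},\qquad \tilde B_{rs}=\frac{B_{rs}}{\sqrt{B_{rr}B_{ss}}},\qquad \omega_r=B_{rr}^{q/2},\qquad m_j(X)=\sum_{r,s}\omega_r\omega_s|X_{rs}|^j.$$
Then $m_q(\tilde A)=\|A\|_q^q$ and $m_q(\tilde B)=\|B\|_q^q$.

By the Schur product theorem, entrywise positive integer powers preserve the relation $0\preceq\tilde A\preceq\tilde B$. So $m_j(\tilde A)\le m_j(\tilde B)$ for even $j$, and Hölder's inequality gives
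$$\|A\|_q^q\le m_{2k}(\tilde B)^{1-\theta}\,m_{2k+2}(\tilde B)^\theta.$$
Since $|\tilde B_{rs}|\le1$, we have $m_{2k+2}(\tilde B)\le m_q(\tilde B)$. Since $\tilde B$ has unit diagonal,
$$\Big(\sum_r\omega_r\Big)^2\le T\sum_r\omega_r^2\le T\,m_q(\tilde B).$$
Hölder's inequality then gives
$$m_{2k}(\tilde B)\le\Big(\sum_r\omega_r\Big)^{4\theta/q}m_q(\tilde B)^{2k/q}\le T^{2\theta/q}m_q(\tilde B).$$
Altogether $\|A\|_q^q\le T^{2\theta(1-\theta)/q}\|B\|_q^q$. As $4\theta(1-\theta)=\delta(2-\delta)$, the first claim follows from Lemma 1.

For $b=1$ the second claim holds with $\mathcal C=S^T$. For $b\ge2$, partition the tasks into $J=\lceil T/\lfloor b/2\rfloor\rceil$ groups of size at most $b/2$. Then $2\le J\le\min\{T,4T/b\}$. Let $\mathcal C$ require that the principal submatrix on each union of two groups is p.s.d.

Take $\Theta\in\mathcal C$ and let $\Theta_0$ be its block diagonal part. Then $\Theta_0\succeq0$ and $\|\Theta_0\|_p\le\|\Theta\|_p$. For vectors $v_i,v_j$ supported on different groups,
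$$2v_i^\top\Theta v_j\le v_i^\top\Theta v_i+v_j^\top\Theta v_j.$$
Summing over pairs gives $\Theta\preceq J\Theta_0$. Hence $h_{\mathcal C}(\rho)\le J\,h_+(\rho)$ for every $\rho\succeq0$. The bound $\operatorname{gap}(\mathcal C)\le\kappa(T)$ holds for every relaxation. $\square$

Applying Theorem 7 to $\mathcal C=S^T$, with $N=b=1$, we obtain for non-even $q$ and large $T$
$$\frac1{160q}\,T^{\delta/(2q^2)}\ \le\ \kappa(T)\ \le\ T^{\delta(2-\delta)/(2q^2)}.\tag{12}$$
The two exponents differ by the factor $2-\delta$, and they agree when $q$ is odd. Table 1 collects the consequences of Theorems 5, 7 and 8.

**Table 1.** The smallest gap of an $(N,b)$-relaxation. The last three rows hold up to a factor $O_q(\ell^2)$, for large $T$ and $T^2\le N\le\exp(T^{\delta/10})$.

| Conjugate exponent $q$ | Block size | Smallest gap |
|---|---|---|
| even integer | any | $1$, by [1] |
| odd integer | any | $\min\{T^{1/(2q^2)},\,T/b\}$ |
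| not an even integer | $b\le T^{1/p}$ | $\kappa(T)$, bounded in (12) |
| not an even integer | $b\ge T^{1-\delta/(2q^2)}$ | $T/b$ |

**Special case $p=\frac32$ ($q=3$).** Dropping the constraint gives a gap of at most $T^{1/18}$. By Theorem 7, the gap remains at least $T^{1/18}/480$ for large $T$ whenever $\log N\le T^{1/10}$ and $b\ell^2\le c_0T^{17/18}$. This covers, for example, $\exp(T^{1/10})$ blocks of size $T^{0.7}$.

## 5 Results for the Learning Problem

The gap is defined at a fixed Gram matrix, whereas the dual variables in (3) could move away from a bad one. Inequality (8) rules this out. Write $D_+=D(S^T_+)$ for the optimal dual value of (1).

**Theorem 9.** *For every data set, every nonnegative convex loss and every relaxation $\mathcal C$,*
$$\operatorname{gap}(\mathcal C)^{-p/(p+1)}D_+\ \le\ D(\mathcal C)\ \le\ D_+.$$
*Under the hypotheses of Theorem 7, for every $(N,b)$-relaxation there is a binary classification problem with the hinge loss, one example per task, $C=1$ and a suitable $\lambda$, such that $D_+\ge T/2$ and*
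$$D(\mathcal C)\le4\Big(\frac\Gamma{32q}\Big)^{-p/(p+1)}D_+.$$

**Proof.** The inequality $D(\mathcal C)\le D_+$ follows from $h_{\mathcal C}\ge h_+$. For the lower bound, note that $p/(p+1)=q/(2q-1)$, and put $t=\operatorname{gap}(\mathcal C)^{-q/(2q-1)}\le1$.

The function $\psi$ is concave and $\psi(0)=C\sum_i\inf L_i\ge0$. So $\psi(t\alpha)\ge t\psi(\alpha)$. Also
$$h_{\mathcal C}(G(t\alpha))^q\le t^{2q}\operatorname{gap}(\mathcal C)^q\,h_+(G(\alpha))^q=t\,h_+(G(\alpha))^q.$$
Substituting $t\alpha$ in (3) gives $D(\mathcal C)\ge tD_+$.

For the second claim, take a sample satisfying (8). Use $\Omega$ as the input space and $A$ as the kernel, and give task $r$ the single example $(\xi_r,y_r)$. Write $\alpha_r=y_r\beta_r$. For the hinge loss, $\psi(\alpha)=T\bar\beta$ if $\beta\in[0,1]^T$, and $\psi(\alpha)=-\infty$ otherwise. Moreover, $G(\alpha)=D_\beta\rho D_\beta$.

Choose $\lambda$ so that $\tau h_+(\rho)^q=T/2$. Taking $\beta=\mathbf 1$ shows that $D_+\ge T/2$. With $g=\Gamma/(32q)$, inequality (8) gives
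$$D(\mathcal C)\le T\sup_{t\ge0}\Big(t-\tfrac12g^qt^{2q}\Big)\le T\,(2g^{-q})^{1/(2q-1)}\le4g^{-p/(p+1)}D_+.$$
The middle step holds because the expression in parentheses is at most $t$, and is negative once $t^{2q-1}>2g^{-q}$. $\square$

For $p=\frac32$, the worst ratio $D_+/D(\mathcal C)$ therefore has order exactly $T^{1/30}$. This holds when the constraint is dropped, and for every relaxation in the special case of Section 4.

## 6 Conclusion

The exponents found by Jawanpuria et al. are the only $p\in(1,2]$ for which polynomially many blocks of size $o(T/\log^2T)$ can replace the semidefinite constraint with a bounded gap. For odd conjugate exponents, either dropping the constraint or checking pairs of task groups is optimal at every block size, up to a factor $O(\log^2T)$.

The lower bounds concern cones fixed before the data are seen. They do not bound the running time of methods that generate constraints adaptively. For non-integer $q$, this paper does not determine the exact exponent in (12), or the optimal gap for $T^{1/p}<b<T^{1-\delta/(2q^2)}$.
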